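# On the Approximation Exponents of Sparse Softmax-Gated Mixtures of Experts

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sparse mixture-of-experts layer stores $m$ experts and evaluates only $K$ of them on each input. With linear experts and $K=1$, its error on a smooth function of $d$ variables saturates at $m^{-2/d}$, whereas dense gating does not saturate. We study how the exponent depends on $K$. First, for layers with sufficiently many outputs, we determine the exact exponent for every $d$, every $K$ and every polynomial degree of the experts. It is the value of a finite problem in Hermite interpolation, and equals $12/(6d-2K+1)$ for linear experts with $2\le K\le d+1$. We then turn to scalar outputs, where the router can adapt to the target. For linear experts, the exact exponent is $2K$ when $d=1$ and $4/(2d-K+1)$ when $d\ge K(K-1)/2$. Upper and lower bounds match up to constants, with no restriction on the size of the parameters. The results for linear experts also hold for ReLU experts of fixed size.

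## 1. Introduction

A mixture of experts (MoE) forms its prediction by averaging simple models with weights that vary over the input space (Jacobs et al., 1991). Large networks usually employ the sparse version of Shazeer et al. (2017), in which a linear router scores all $m$ experts, keeps the best $K$, and averages them with softmax weights. Memory is then governed by $m$, and the cost of evaluating experts by $K$. This raises a basic question: how fast does the approximation error fall when $m$ grows and $K$ stays fixed?

The two extremes are understood. A top-1 layer with experts of degree $k$ is a piecewise polynomial on convex cells, with the classical rate $m^{-(k+1)/d}$. The bounds of Jiang and Tanner (1999) and Mendes and Jiang (2011) have this order, because their gates imitate a partition. A dense layer attains $m^{-s/d}$ on functions of any smoothness $s$ (Zeevi et al., 1998). To our knowledge, the exponent was not known for any fixed $K\ge2$.

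Two features make the intermediate case difficult. The softmax weights can create curvature that no expert possesses, through cancellations between experts with arbitrarily large coefficients. Moreover, each expert can be reused in many active sets, so the number of routing regions can grow faster than $m$.

In this paper we control both effects and obtain matching rates $m^{-\rho}$. For linear experts and $D$ outputs, the exponents are as follows.

| Setting | Exact exponent $\rho$ |
|---|---|
| $K=1$ (previously known) | $2/d$ |
| $K=2$, any $d$ and $D$ | $4/(2d-1)$ |
| $d=1$, any $K$ and $D$ | $2K$ |
| $D=1$ and $d\ge K(K-1)/2$ | $4/(2d-K+1)$ |
| $D\ge(2K+1)(d+1)$ and $2\le K\le d+1$ | $12/(6d-2K+1)$ |
| $D>(d+K)(d+1)$ and $K$ large | within $1$ of $((d+1)!\,K)^{1/d}/d$ |

**Plan of the article.** Section 2 reviews earlier work. Section 3 defines the model and the interpolation problem, and gives a preliminary result on routing cells. Sections 4 and 5 treat layers with many and with few outputs. Section 6 extends the results to ReLU experts, and Section 7 discusses consequences and remaining cases. All proofs are in Appendix A.

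## 2. Related literature

Jiang and Tanner (1998, 1999) obtained the rate $m^{-2/d}$ for hierarchical mixtures of generalized linear experts and left its optimality open. Mendes and Jiang (2011) extended it to polynomial experts and asked whether many simple experts are preferable to a few complex ones. Recent upper bounds also use gates that localize the experts (He et al., 2026; Mayaki, 2026). Boix-Adserà and Rigollet (2025) proved that activating more experts increases expressivity in high dimension. Our question concerns the rate in $m$ at fixed dimension. On the statistical side, Nguyen et al. (2024) and Ghosh et al. (2026) bound the estimation error of top-$K$ models. Algebraic relations between softmax gates and linear experts are known to slow parameter estimation (Nguyen et al., 2023), and cancellations of the same kind speed up approximation here.

The closest results in approximation theory concern convex partitions. Davydov (2012) proved that the saturation exponents for scalar piecewise constant and piecewise linear functions are $2/(d+1)$ and $2/d$. Davydov and Rabarison (2014) obtained faster rates by adding functions defined on several partitions. We borrow from these papers the device of cutting each cell of a coarse grid in directions adapted to the target.

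Several other tools are classical. The duality between local approximation by exponential polynomials and Hermite interpolation appears in de Boor and Ron (1990) and Dyn and Ron (1990). Mhaskar (1996) generated polynomials from nearly coincident units. Our analysis of routing uses the random sampling method of Clarkson and Shor (1989). The closed formula for linear experts requires counting triples with positive sum, a problem of the type studied by Manickam and Singhi (1988), which we handle with the cycle method of Katona (1972).

## 3. Formal setup and routing cells

### 3.1 Sparse layers and their exponents

Let $\mathbb X=[0,1]^d$. Expert $j$ consists of an affine score $s_j(x)=a_j^\top x+b_j$ and a polynomial map $P_j:\mathbb R^d\to\mathbb R^D$ of degree at most $k$. At each input, rank the experts by decreasing score, breaking ties by index, and let $\mathcal T(x)$ contain the first $K$. The layer computes

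$$
f(x)=\frac{\sum_{j\in\mathcal T(x)}e^{s_j(x)}P_j(x)}{\sum_{j\in\mathcal T(x)}e^{s_j(x)}}.\tag{1}
$$

For $m\ge K$, let $\mathscr F_m$ be the class of layers with between $K$ and $m$ experts and arbitrary real parameters. Fix $1\le p<\infty$ and set

$$
\mathcal E_m(h)=\inf_{f\in\mathscr F_m}\|f-h\|_{L^p(\mathbb X)}.
$$

Constants in $\lesssim$ and $\gtrsim$ may depend on $d,D,K,k,p$ and the target $h$. They never depend on $m$ or on the parameters of a layer.

**Definition 1.** A number $\rho$ is the *exact exponent* if $\mathcal E_m(h)\lesssim m^{-\rho}$ for every $h\in C^\infty(\mathbb X;\mathbb R^D)$, and $\mathcal E_m(h)\gtrsim m^{-\rho}$ for at least one such $h$.

We write $r=k+1$ and $A=K\binom{k+d}{d}$. Thus $A$ is the number of active expert coefficients per output.

### 3.2 Admissible weights

A finite set $S\subset\mathbb N_0^d$ is a *lower set* if $\alpha\in S$ and $\beta\le\alpha$ imply $\beta\in S$. Let $\mathcal P_S$ be the span of the monomials with exponents in $S$. A polynomial has an *$r$-fold zero* at a point if all its derivatives of order less than $r$ vanish there. For $w\in(0,\infty)^d$, put $|w|=\sum_iw_i$ and

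$$
\Delta_w=\{\alpha\in\mathbb N_0^d:w^\top\alpha<1\}.
$$

**Definition 2.** A lower set $S$ is *admissible* if there are $K$ points of $\mathbb R^d$ such that no nonzero member of $\mathcal P_S$ has an $r$-fold zero at all of them. Define

$$
\rho_k(d,K)=\max\{1/|w|:\Delta_w\text{ is admissible}\}.\tag{2}
$$

The zeros impose at most $A$ linear conditions, so admissible sets have at most $A$ elements. There are therefore finitely many, and each can be recognized by a generic rank computation. Lower subsets of admissible sets are admissible. For each admissible $S$, minimizing $|w|$ subject to $\Delta_w\subset S$ is a linear program. Hence the maximum in (2) exists, is rational, and can be computed.

**Example 1.** Take $d=1$, $K=2$ and $k=1$. A nonzero cubic cannot have two double zeros, so $\rho_1(1,2)=4$. Correspondingly, with scores $0$ and $x$, the numerator of (1) ranges over the span of $1,x,e^x,xe^x$ and can match four Taylor coefficients.

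### 3.3 The size of routing cells

A *routing cell* is the set of points of $\mathbb X$ that share an ordered list of top $K$ experts. Routing cells are convex. Their number can be quadratic in $m$ already for $d=3$ and $K=2$. Nevertheless, a fixed share of the volume always lies in few cells.

**Proposition 1.** *There is $c(d,K)>0$ such that, for every layer in $\mathscr F_m$, some collection of at most $m$ routing cells has total volume at least $c(d,K)$.*

This reduces all our lower bounds to statements about $K$ experts on one convex set.

## 4. Layers with many outputs

### 4.1 Experts of arbitrary degree

All output coordinates share one router. When there are enough of them, the router cannot exploit the features of any single coordinate, and (2) gives the complete answer.

**Theorem 1.** *Let $d,K\ge1$ and $k\ge0$, and let $w$ attain the maximum in (2).*

*(a) For every $D$ and every $h\in C^s(\mathbb X;\mathbb R^D)$ with $s=\lceil1/\min_iw_i\rceil$, we have $\mathcal E_m(h)\lesssim m^{-\rho_k(d,K)}$.*

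*(b) If $D>d^2+d+A$, then $\mathcal E_m(h)\gtrsim m^{-\rho_k(d,K)}$ for Lebesgue-almost every polynomial map $h$ of degree at most $A$.*

*In particular, $\rho_k(d,K)$ is the exact exponent when $D>d^2+d+A$.*

The next result evaluates the exponent in several regimes.

**Proposition 2.**

*(a) $\rho_0(d,K)=\max\{1/|w|:\#\Delta_w\le K\}$, which equals $2/(2d-K+1)$ if $K\le d+1$.*

*(b) If $d=1$ or $K\le2$, then $\rho_k(d,K)=r\rho_0(d,K)=r/(d-1+1/K)$.*

*(c) In all cases, $\rho_k(d,K)\le\rho_0(d,A)\le(d!A)^{1/d}/d$. For $K$ sufficiently large in terms of $d$ and $k$, also $\rho_k(d,K)\ge(d!A)^{1/d}/d-1$.*

We note two consequences.

(i) *Shape of the cells.* The optimal rate is attained on boxes with sides $\varepsilon^{w_i}$, where $\varepsilon$ is the error. Unequal sides can be necessary even for generic targets.

(ii) *Simple versus complex experts.* At a fixed number $A$ of active expert coefficients per output, constant experts have the largest exponent. For large $K$, their advantage is at most one.

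### 4.2 Linear experts

In applications, $K$ is usually much smaller than $d$. In that range, (2) has a closed form.

**Theorem 2.** *For $2\le K\le d+1$,*

$$
\rho_1(d,K)=\frac{12}{6d-2K+1}.
$$

*The upper bound of Theorem 1 holds for $h\in C^4$, and its lower bound holds whenever $D\ge(2K+1)(d+1)$.*

An optimal cell has one side of length $\varepsilon^{1/4}$, $K-2$ sides of length $\varepsilon^{1/3}$, and all other sides of length $\varepsilon^{1/2}$.

## 5. Layers with few outputs

### 5.1 A lower bound for every output dimension

With few outputs, the exponent can exceed (2). For example, Davydov's scalar exponent $2/(d+1)$ exceeds $\rho_0(d,1)=1/d$ when $d\ge2$. One explicit target limits the possible gain.

**Theorem 3.** *Let $k$ be odd, and let the first coordinate of $h$ be $h_\star(x)=\exp(\|x\|^2/2)$. Then*

$$
\mathcal E_m(h)\gtrsim m^{-r\rho_0(d,K)}.
$$

Together with Theorem 1(a) and Proposition 2, this gives the following for every $D\ge1$.

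(i) *Exact cases.* For odd $k$, the exact exponent is $K(k+1)$ if $d=1$, and $2(k+1)/(2d-1)$ if $K=2$.

(ii) *Growth in $K$.* For fixed $d$ and $k$, the upper and lower bounds on the exponent both have order $K^{1/d}$. For even $k$, apply Theorem 3 to the larger class of degree $k+1$.

### 5.2 Scalar outputs in high dimension

For linear experts, Theorem 3 is also sharp whenever the input dimension leaves enough room to choose the gating directions.

**Theorem 4.** *Let $k=1$ and $d\ge K-1+D\binom{K-1}{2}$. Then the exact exponent is*

$$
\frac{4}{2d-K+1},
$$

*and the upper bound holds for every $h\in C^4$. For $D=1$, the condition reads $d\ge K(K-1)/2$.*

For $K\ge3$, this is strictly larger than the exponent in Theorem 2.

### 5.3 Square layers

Layers inside a transformer have $D=d$, which falls between the preceding cases. There, adapting the router to the target is worth at most two additional active experts.

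**Theorem 5.** *Let $k=1$, $D\ge d$ and $2\le K\le d-2$. Every $h\in C^4$ satisfies $\mathcal E_m(h)\lesssim m^{-12/(6d-2K+1)}$, and some smooth $h$ satisfies $\mathcal E_m(h)\gtrsim m^{-12/(6d-2K-3)}$.*

## 6. Extension to ReLU experts

A ReLU network of fixed size has a bounded number of affine pieces. Such experts change only the constants.

**Corollary 1.** *Replace the maps $P_j$ in (1) by fully connected ReLU networks of one fixed architecture, with biases, an affine output layer, and hidden layers of width at least $d$. All the bounds above for $k=1$ remain valid, with constants that also depend on the architecture.*

## 7. Discussion

We have determined the approximation exponent of top-$K$ layers with many outputs for all $d$, $K$ and $k$. For scalar outputs and linear experts, we have determined it in dimension one and in every dimension $d\ge K(K-1)/2$.

### 7.1 Implications of the results

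In the worst case, accuracy $\varepsilon$ requires of order $\varepsilon^{-1/\rho}$ stored experts. In the setting of Theorem 4, each additional active expert multiplies this number by $\varepsilon^{1/4}$. In the setting of Theorem 2, each one after the second multiplies it by $\varepsilon^{1/6}$. No fixed $K$ removes saturation.

These gains come from the variation of the softmax weights inside a cell. With equal weights on the active linear experts, the layer is affine on each routing cell, and the proof of Theorem 3 for a single active expert gives the lower bound $m^{-2/d}$ for every $K$.

### 7.2 Future directions

For few outputs outside the exact cases of Section 5, our bounds need not coincide. In particular, Theorem 5 leaves a gap of two active experts for square layers.

Our constructions also use large router scores, and Theorem 4 uses large expert coefficients that nearly cancel. The exponents under norm constraints, and those reached by gradient training, remain to be determined. The same is true for experts with smooth nonpolynomial activations.

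# Appendices

## A. Proofs

All lower bounds are proved in $L^1$, which suffices because $\mathbb X$ has volume one.

### A.1 Proof of Proposition 1

Put $c_d=1/(4^dd!)$, $\theta=c_d/(12K)$ and $M=6/\theta$.

**Step 1 - Sampling the experts.** Include each expert in a set $R$ independently with probability $\theta$. Let $L(x)$ be the set of experts ranked above every member of $R$ at $x$. This is an initial segment of the ranking, and

$$
\mathbb P(\#L(x)<K)\le K\theta,\qquad \mathbb E\,\#L(x)\le1/\theta.
$$

By Fubini's theorem and Markov's inequality, we can fix $R$ so that $B=\{x:\#L(x)<K\}$ has volume at most $3K\theta=c_d/4$, while $G=\{x:\#L(x)\le M\}$ has volume at least $1/2$.

Partition $\mathbb X$ into at most $m$ convex sets $Q_i$ according to the best member $i$ of $R$. If $R$ is empty, use the single set $\mathbb X$.

**Step 2 - Inscribing simplices.** Suppose $G\cap Q_i$ has positive volume. Among simplices with vertices in this set, choose $T_i$ with at least half the supremal volume. By Cramer's rule, the barycentric coordinates of every point of $G\cap Q_i$ are at most $2$ in absolute value. Hence $\operatorname{vol}(T_i)\ge c_d\operatorname{vol}(G\cap Q_i)$. The simplices are disjoint, so

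$$
\sum_i\operatorname{vol}(T_i\setminus B)\ge c_d/4.
$$

**Step 3 - Counting lists.** The set where $i$ is ranked above a given expert is convex. Therefore, for $x\in T_i$, every member of $L(x)$ belongs to $L(v)$ for some vertex $v$ of $T_i$. This also holds when $R$ is empty.

On $T_i\setminus B$ we have $\mathcal T(x)\subset L(x)$, so at most $((d+1)M)^K$ ordered lists occur there. For each $i$, select the routing cell that occupies the largest part of $T_i\setminus B$. The selected cells have total volume at least $(c_d/4)((d+1)M)^{-K}$. ∎

### A.2 Auxiliary lemmas

A *local model* is a layer with exactly $K$ experts, all of which are then active.

**Lemma 1.** *Divide $\mathbb X$ into congruent subcubes $Q$. Divide each $Q$ according to the nearest point to $B_Q(x)$ in a finite set, where $B_Q$ is a surjective affine map onto a Euclidean space. Suppose there are $n$ pieces in total, and $g$ agrees with a local model on each. Then $g$ belongs to the $L^p$ closure of $\mathscr F_{nK}$.*

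*Proof.* Let $x_Q$ be the center of $Q$. For the piece of $Q$ with nearest point $c$, add to its $K$ scores the affine function

$$
M^2\big(\|x\|^2-\|x-x_Q\|^2\big)+M\big(\|B_Q(x)\|^2-\|B_Q(x)-c\|^2\big).
$$

Collect all experts in one layer. For almost every $x$ and all sufficiently large $M$, the active experts are those of the piece containing $x$. The added function cancels in (1), so the output equals $g(x)$. The outputs are bounded uniformly in $M$, and dominated convergence applies. ∎

For the lower bounds, fix an integer $N$. A *stencil* is a family of points

$$
x_\gamma=x+V\gamma,\qquad \gamma\in\mathbb N_0^d,\quad|\gamma|\le N,
$$

that lie in one routing cell of a layer $f$, where $V=O\operatorname{diag}(\ell)$, $O$ is orthogonal and $\ell\in(0,1/2]^d$. Write $\operatorname{err}=\max_\gamma\|h(x_\gamma)-f(x_\gamma)\|$.

Given $\rho>0$, put $\varepsilon=(\ell_1\cdots\ell_d)^\rho$. The numbers $\log\ell_i/\log\varepsilon$ sum to $1/\rho$. Multiplying them by a factor slightly below one gives a vector $w$ with

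$$
|w|<1/\rho,\qquad\Delta_w=\{\alpha:\ell^\alpha\ge\varepsilon\}.\tag{3}
$$

**Lemma 2.** *If $\operatorname{err}\gtrsim\varepsilon$ uniformly over layers and stencils, then $\mathcal E_m(h)\gtrsim m^{-\rho}$.*

*Proof.* By John's theorem, a cell $C$ of positive volume contains an open ellipsoid of volume at least $d^{-d}\operatorname{vol}(C)$. Take $O$ along its axes, and let $\ell$ be a small multiple, depending only on $d$ and $N$, of its semiaxes. Every point of the concentric ellipsoid of half the size is then the base point of a stencil, and $\prod_i\ell_i\gtrsim\operatorname{vol}(C)$. Integrating over base points gives

$$
\int_C\|h-f\|\gtrsim\operatorname{vol}(C)^{1+\rho}.
$$

Sum over the cells from Proposition 1 and apply Jensen's inequality. ∎

On a stencil, number the active experts $1,\dots,K$ in order of rank. Define

$$
\pi_j=e^{s_j(x)-s_1(x)},\qquad\zeta_j=\exp\big(V^\top(a_j-a_1)\big),\qquad Z_\gamma=\sum_{j=1}^K\pi_j\zeta_j^\gamma,
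$$

where the exponential acts coordinatewise. Since expert $1$ is first throughout the cell, $1\le Z_\gamma\le K$. Let $\Pi_N$ be the polynomials of degree at most $N$, with the Euclidean norm of their coefficients. For $q(\xi)=\sum_\gamma q_\gamma\xi^\gamma\in\Pi_N$, set

$$
\lambda_q(g)=\sum_\gamma q_\gamma Z_\gamma\,g(x_\gamma),
$$

and let $\|\lambda_q\|$ be the norm of this functional on $\Pi_N$.

**Lemma 3.**

*(a) If $q$ has an $r$-fold zero at each $\zeta_j$, then $\|\lambda_q(h)\|\lesssim\|q\|\operatorname{err}$.*

*(b) If $S$ is a lower set and $q\in\mathcal P_S\subset\Pi_N$, then $\|\lambda_q\|\gtrsim\|q\|\min_{\alpha\in S}\ell^\alpha$.*

*Proof.* By (1),

$$
\lambda_q(f)=\sum_j\pi_j\sum_\gamma q_\gamma\zeta_j^\gamma P_j(x+V\gamma).
$$

For $|\beta|\le k$, the sum $\sum_\gamma q_\gamma\zeta_j^\gamma\gamma^\beta$ is the value at $\zeta_j$ of $\prod_i(\xi_i\partial_i)^{\beta_i}q$, which is zero. Thus $\lambda_q(f)=0$, and (a) follows.

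For (b), the matrix $(\gamma^\alpha)_{\alpha,\gamma\in S}$ is invertible. Indeed, the polynomials $\prod_i\binom{\xi_i}{\alpha_i}$, $\alpha\in S$, form a basis of $\mathcal P_S$ whose evaluation matrix on $S$ is triangular with unit diagonal. The polynomials $g_\alpha(y)=(O^\top(y-x))^\alpha$ have bounded norm and satisfy

$$
\lambda_q(g_\alpha)=\ell^\alpha\sum_{\gamma\in S}q_\gamma Z_\gamma\gamma^\alpha.
$$

Since $Z_\gamma\ge1$ and there are finitely many possible $S$, one of these sums has absolute value $\gtrsim\|q\|$. ∎

We use three standard facts (Bochnak et al., 1998). Semialgebraic maps do not increase dimension. Closure preserves the dimension of a semialgebraic set. A semialgebraic family has dimension at most that of its base plus the largest dimension of a fiber.

**Lemma 4.** *Let $\mathscr L$ be a semialgebraic family of $t$-dimensional subspaces of $\Pi_N^*$, with $\dim\mathscr L<tD$. For almost every $h\in\Pi_N^D$, there is $c>0$ such that every $L\in\mathscr L$ contains a nonzero $\lambda$ with $\|\lambda(h)\|\ge c\|\lambda\|$.*

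*Proof.* The closure $\overline{\mathscr L}$ in the Grassmannian is compact and has dimension less than $tD$. The maps annihilated by a given $L$ form a subspace of codimension $tD$. The union of these subspaces over $\overline{\mathscr L}$ therefore has measure zero. For $h$ outside it, the continuous function $L\mapsto\max\{\|\lambda(h)\|:\lambda\in L,\ \|\lambda\|=1\}$ has a positive minimum on $\overline{\mathscr L}$. ∎

### A.3 Proof of Theorem 1

**Upper bound.** Let $S=\Delta_w$, and let $a_1,\dots,a_K$ be points witnessing its admissibility. Let $U$ be the span of the functions $z^\beta e^{a_j^\top z}$ with $|\beta|\le k$. The map

$$
U\to\mathbb R^S,\qquad u\mapsto(\partial^\alpha u(0))_{\alpha\in S},
$$

is onto. Otherwise, some nonzero $q\in\mathcal P_S$ would satisfy

$$
0=q(\partial)\big[z^\beta e^{a_j^\top z}\big](0)=\partial^\beta q(a_j)
$$

for all $j$ and $|\beta|\le k$. Fix a linear right inverse, and put $Z(z)=\sum_je^{a_j^\top z}$.

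For $0<\varepsilon<1$, divide $\mathbb X$ into at most $2^d\varepsilon^{-|w|}$ congruent boxes with sides at most $\varepsilon^{w_i}$. For a box centered at $x_0$, use the right inverse to choose $u\in U^D$ whose derivatives indexed by $S$ agree at zero with those of $Z(z)h(x_0+z)$.

The difference of these two functions has bounded $C^s$ norm. Its Taylor monomials lie outside $S$, so they are at most $\varepsilon$ on the box. The remainder is $O(\varepsilon^{s\min_iw_i})=O(\varepsilon)$. Thus the local model $(u/Z)(x-x_0)$ has error $O(\varepsilon)$. Lemma 1, with $\varepsilon$ of order $m^{-1/|w|}$, proves (a).

**Lower bound.** Take $N=A$ and $\rho=\rho_k(d,K)$. For a lower set $S$ with $\#S\le A+1$, consider the lines in $\Pi_N^*$ spanned by nonzero functionals

$$
g\mapsto\sum_{\gamma\in S}c_\gamma\,g(x+V\gamma),\qquad x\in\mathbb R^d,\quad V\in\mathbb R^{d\times d},\quad\|c\|=1.\tag{4}
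$$

They form a semialgebraic family of dimension at most $d+d^2+A<D$. Almost every $h$ satisfies the conclusion of Lemma 4 for all these finitely many families. Fix such an $h$.

Given a stencil, the set $\Delta_w$ in (3) is inadmissible by (2). If it has at most $A+1$ elements, let $S=\Delta_w$. Otherwise, let $S$ be a lower subset with $A+1$ elements, which is again inadmissible. In both cases $\mathcal P_S\subset\Pi_N$, and some nonzero $q\in\mathcal P_S$ has an $r$-fold zero at every $\zeta_j$. Lemmas 3 and 4 give

$$
\|q\|\operatorname{err}\gtrsim\|\lambda_q(h)\|\gtrsim\|\lambda_q\|\gtrsim\|q\|\varepsilon.\tag{5}
$$

Lemma 2 proves (b). ∎

### A.4 Proof of Proposition 2

**(a)** For $k=0$, every lower set with at most $K$ elements is admissible. Its own elements serve as the points, by the invertibility shown in Lemma 3. This gives the first formula.

If $\Delta_w$ contains $n_i$ positive multiples of the $i$th unit vector, then $w_i\ge1/(n_i+1)\ge1-n_i/2$. Since $\sum_in_i\le K-1$, we obtain $|w|\ge d-(K-1)/2$. Equality holds with $K-1$ weights equal to $1/2$ and the rest equal to $1$.

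**(b)** If $\#\Delta_{rw}>K$, then for any $K$ points some nonzero $v\in\mathcal P_{\Delta_{rw}}$ vanishes at all of them. As $v^r\in\mathcal P_{\Delta_w}$, the set $\Delta_w$ is inadmissible. Hence $\rho_k\le r\rho_0$.

Conversely, take $w=(1/(Kr),1/r,\dots,1/r)$ and $K$ distinct points on the first axis. Write $q\in\mathcal P_{\Delta_w}$ as $\sum_{|\beta|<r}y^\beta q_\beta(u)$, where $u$ is the first coordinate. Then $\deg q_\beta<K(r-|\beta|)$. If $q$ has the prescribed zeros, $q_\beta$ has $K$ zeros of multiplicity $r-|\beta|$, so it vanishes. Thus $\rho_k\ge r/(d-1+1/K)$. The two bounds agree in the stated cases, by (a) and $\rho_0(1,K)=K$.

**(c)** The first inequality holds because admissible sets have at most $A$ elements. The unit cubes based at the points of $\Delta_w$ cover $\{z\ge0:w^\top z<1\}$. Consequently,

$$
\#\Delta_w\ge\frac1{d!\prod_iw_i}\ge\frac{d^d}{d!\,|w|^d},
$$

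which gives the second.

For the last claim, we use the theorem of Alexander and Hirschowitz (2000): given $d$ and $r$, there is $n_0$ such that, for all $n\ge n_0$ and any number of generic points in $\mathbb C^d$, evaluation of the derivatives of order less than $r$ has maximal rank on polynomials of degree at most $n$. Real configurations are Zariski dense, so the points can be taken real.

Let $n$ be maximal with $\binom{n+d}{d}\le A$. For large $K$ we have $n\ge n_0$, so the weights $w_i=1/(n+1)$ give an admissible set. Maximality implies $(n+1+d)^d>d!A$. Therefore $\rho_k(d,K)\ge(n+1)/d>(d!A)^{1/d}/d-1$. ∎

### A.5 Proof of Theorem 2

**Overview.** We exhibit an admissible weight, prove a counting lemma, and use the lemma to exclude every weight of smaller sum.

**Step 1 - An admissible weight.** Write the coordinates as $(u,y)\in\mathbb R^{K-1}\times\mathbb R^{d-K+1}$. Give $u_1$ weight $1/4$, the other $u_i$ weight $1/3$, and each $y_l$ weight $1/2$. Then $|w|=(6d-2K+1)/12$. Members of $\mathcal P_{\Delta_w}$ have the form

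$$
q_0(u)+\sum_ly_lq_l(u),
$$

where the $q_l$ with $l\ge1$ are affine, and $q_0$ has degree at most three with cubic part divisible by $u_1$.

Choose $K$ affinely independent points $a_j$ in $\{y=0\}$ with distinct first coordinates $\tau_j$. Suppose the polynomial has a double zero at each. Every $q_l$ with $l\ge1$ then vanishes at these points and is zero.

Write $q_0$ as a homogeneous cubic $Q$ in the barycentric coordinates $\mu_1,\dots,\mu_K$. The double zeros and Euler's identity eliminate all monomials $\mu_j^2\mu_i$, including $i=j$. Hence

$$
Q=\sum_{\#I=3}c_I\prod_{j\in I}\mu_j.
$$

When $\sum_j\mu_j=0$, the value $Q(\mu)$ is the cubic part of $q_0$ at $\sum_j\mu_ja_j$. It therefore vanishes if also $\sum_j\tau_j\mu_j=0$. Since the $\tau_j$ are distinct, these two equations have a solution supported exactly on any given triple $I$. Thus every $c_I$ is zero, and $\Delta_w$ is admissible.

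**Step 2 - Counting monomials.**

**Lemma 5.** *Suppose $\#\Delta_{2w}\le K$. Suppose also that, for every set $J$ of at most $K-1$ coordinates, at most $K(\#J+1)$ elements of $\Delta_w$ are supported on $J$. Then $|w|\ge(6d-2K+1)/12$.*

*Proof.* Let $w_1,\dots,w_n$ be the weights below $1/2$. We may assume $n\ge1$. The set $\Delta_{2w}$ consists of zero, $n$ unit vectors, and $b$ further elements of degree at least two. Hence $\kappa:=K-1-n\ge b\ge0$.

Put $t_i=\min\{1,4-12w_i\}$ for $i\le n$. Let $b_i$ count the multiples of the $i$th unit vector among the $b$ further elements. Then $(b_i+2)w_i\ge1/2$, which gives $4-12w_i\le t_i+b_i$. It follows that

$$
12\sum_{i=1}^d(1/2-w_i)\le2n+b+\sum_{i=1}^nt_i.
$$

If the lemma fails, then

$$
\sum_{i=1}^nt_i>\sigma:=1+2\kappa-b\ge1.\tag{6}
$$

Call a triple of indices, possibly with repetitions, *positive* if its $t$-values have positive sum. A positive triple defines an element of $\Delta_w$ of degree three. We count such triples in two groups.

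*Triples with a repeated index.* For each cyclic shift $s$, the $n$ numbers $2t_i+t_{i+s}$ are at most $3$ and sum to more than $3\sigma$. At least $\sigma+1$ of them are positive. This gives at least $(\sigma+1)n$ positive triples.

*Triples of distinct indices.* Set aside the case

$$
\sigma=1,\qquad n\ge5,\qquad n\equiv2\pmod3,\qquad\min_it_i<-1.\tag{7}
$$

We claim that otherwise at least $(n-1)(n-2)/2$ such triples are positive, with strict inequality if $n\ge4$ and $n\equiv1\pmod3$. This is trivial for $n\le2$.

For $n\ge3$, arrange the indices around a circle. A *window* is three consecutive positions, and a *run* is $L$ windows placed end to end. Take $L=\lfloor n/3\rfloor$, unless $\sigma=1$ and $n\equiv2\pmod3$, in which case take $L=(n+1)/3$. In the first case, a run omits at most $\sigma$ indices. In the second, it covers all indices and repeats one whose value is at least $-1$. By (6), every run has positive sum and so contains a positive window.

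There are $n$ runs, and each window belongs to $L$ of them. Thus at least $\lceil n/L\rceil\ge3$ windows are positive, and at least four if $n\equiv1\pmod3$. Averaging over circular arrangements gives at least $\frac3n\binom n3=(n-1)(n-2)/2$ positive triples, with the claimed strictness.

Outside case (7), we can now count the elements of $\Delta_w$ on the first $n$ coordinates. They include all elements of degree at most two, the positive triples, and the doubles of the $b$ further elements of $\Delta_{2w}$. Their number is at least

$$
\binom{n+2}2+\frac{(n-1)(n-2)}2+(\sigma+1)n+b=K(n+1)+1+(\kappa-b)(n-1).
$$

This contradicts the hypothesis.

In case (7), we have $\kappa=b=0$. Delete an index with $t_i<-1$. The remaining $n'=n-1$ values sum to more than $2$, and $n'\equiv1\pmod3$. Applying both triple counts with $n'$ indices and $\sigma=2$ gives more than

$$
\binom{n'+2}2+\frac{(n'-1)(n'-2)}2+3n'=K(n'+1)
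$$

elements on these coordinates. This is again a contradiction. ∎

**Step 3 - Conclusion.** Suppose $|w|<(6d-2K+1)/12$, so that one hypothesis of Lemma 5 fails.

If the second fails for $J$, the part of $\Delta_w$ supported on $J$ is inadmissible, because $K$ double zeros impose at most $K(\#J+1)$ conditions on it. If the first fails, choose a lower set $T\subset\Delta_{2w}$ with $K+1$ elements. It involves at most $K$ coordinates. For any $K$ points, some nonzero $v\in\mathcal P_T$ vanishes at them, and $v^2$ shows that the part of $\Delta_w$ on those coordinates is inadmissible.

In both cases, $\Delta_w$ contains an inadmissible lower set on at most $K$ coordinates. This proves the formula for $\rho_1(d,K)$, and the weight in Step 1 gives $s=4$. It also shows that only $K$ columns of $V$ are needed in (4). The families used there have dimension at most $d+Kd+K(d+1)<(2K+1)(d+1)$, which proves the last assertion. ∎

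### A.6 Proof of Theorem 3

Fix $N\ge rK$. We first show that, on every stencil and for every lower set $T$ with $K+1$ elements,

$$
\operatorname{err}\gtrsim\min_{\beta\in T}\ell^{r\beta}.\tag{8}
$$

Choose $v(\xi)=\sum_{\beta\in T}v_\beta(\xi-\mathbf 1)^\beta$ that vanishes at $\zeta_1,\dots,\zeta_K$ and has $\max_\beta|v_\beta|=1$. Then $q=v^r$ belongs to $\Pi_N$, has bounded norm, and has an $r$-fold zero at each $\zeta_j$. It is nonnegative because $r$ is even.

For a standard Gaussian vector $G$, we have $h_\star(x)=\mathbb E\,e^{G^\top x}$. Writing $\circ$ for the coordinatewise product and keeping only the first summand gives

$$
\lambda_q(h_\star)=\sum_{j=1}^K\pi_j\,\mathbb E\Big[e^{G^\top x}q\big(\zeta_j\circ e^{V^\top G}\big)\Big]\ge\mathbb E\Big[e^{G^\top x}\,v\big(e^{V^\top G}\big)^r\Big].
$$

Put $\tau=O^\top G$, substitute $e^{\ell_i\tau_i}-1=\ell_iz_i$, and restrict to $z\in[0,1]^d$. On this region, $\tau\in[0,1]^d$ and $d\tau_i/dz_i\ge1/2$. The Gaussian density and $e^{G^\top x}$ are bounded below there. Equivalence of norms on polynomials yields

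$$
\lambda_q(h_\star)\gtrsim\int_{[0,1]^d}\Big(\sum_{\beta\in T}v_\beta\ell^\beta z^\beta\Big)^rdz\gtrsim\min_{\beta\in T}\ell^{r\beta}.
$$

Lemma 3(a) now gives (8).

Apply (3) with $\rho=\rho_0(d,K)$. By Proposition 2(a), $\Delta_w$ contains a lower set with $K+1$ elements. Hence $\operatorname{err}\gtrsim(\prod_i\ell_i)^{r\rho_0(d,K)}$, and Lemma 2 completes the proof. ∎

### A.7 Proof of Theorem 4

The lower bound follows from Theorem 3 and Proposition 2(a). For the upper bound, let $n=K-1$ and use coordinates $(u,y)\in\mathbb R^n\times\mathbb R^{d-n}$.

**Step 1 - Polynomials generated by a local model.** Let $\mathcal V$ be spanned by the affine functions, their products with each $u_l$, and the monomials $u_iu_l^2$ with $i\le l$. We claim that every member of $\mathcal V^D$ is a limit of local models, uniformly on bounded sets.

Use the scores $0,\eta_1u_1,\dots,\eta_nu_n$, where $\eta_l=\eta^{K-l}$ and $\eta\downarrow0$. The denominator of (1) tends to $K$. The possible numerators form a linear space that contains the affine functions and their products with

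$$
\phi_l=(e^{\eta_lu_l}-1)/\eta_l.
$$

Taylor expansion gives

$$
\phi_l\to u_l,\qquad\frac{12}{\eta_l^2}\Big(u_l+\frac{\eta_l}2u_l\phi_l-\phi_l\Big)\to u_l^3,\qquad\frac2{\eta_l}(u_i\phi_l-u_l\phi_i)\to u_iu_l^2\quad(i<l).
$$

The last limit uses $\eta_i/\eta_l\to0$. The same scores serve all outputs, so the claim follows.

**Step 2 - Choosing the directions.** Divide $\mathbb X$ into cubes of side $\delta$, where $1/\delta$ is an integer. At the center $x_0$ of a cube, choose orthonormal vectors $v_1,\dots,v_n$ successively so that

$$
\nabla^3h(x_0)[v_i,v_j,v_l]=0\qquad\text{for }i\le j<l.\tag{9}
$$

Including orthogonality, $v_l$ must satisfy $D\binom l2+l-1<d$ homogeneous linear equations, so it exists. Complete these vectors to an orthonormal basis, with coordinates $(u,y)$ centered at $x_0$.

Let $H$ be the cubic Taylor polynomial of $h$ at $x_0$. Then $h=H+O(\delta^4)$ on the cube. By (9), the only cubic monomials of $H$ in $u$ alone are $u_iu_l^2$ with $i\le l$.

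**Step 3 - Cutting the remaining directions.** Cut the cube by a grid of width $\delta^2$ in $y$, producing $O(\delta^{-(d-n)})$ pieces. On the piece with grid center $y_0$,

$$
H(u,y)=H(u,y_0)+\nabla_yH(u,y_0)(y-y_0)+O(\delta^4).
$$

Deleting the terms of $\nabla_yH(u,y_0)$ that are quadratic in $u$ adds an error $O(\delta^4)$. What remains belongs to $\mathcal V^D$. By Step 1, each piece therefore has a local model with error $O(\delta^4)$. There are $O(\delta^{-(2d-n)})$ pieces in total, and Lemma 1 gives the exponent $4/(2d-n)$. ∎

### A.8 Proof of Theorem 5

The upper bound is part of Theorem 2. For the lower bound, take $\rho=12/(6d-2K-3)$ and $N=(K+2)(d+1)$. Let $h=(h_\star,\tilde h)$, with $\tilde h\in\Pi_N^{D-1}$ chosen below. Given a stencil, take $w$ from (3).

If $\#\Delta_{2w}>K$, then (8) with $r=2$ gives $\operatorname{err}\gtrsim\varepsilon$.

Otherwise, apply Lemma 5 with $K+2$ in place of $K$. Its conclusion fails and its first hypothesis holds. Hence $\Delta_w$ contains a lower set $S$, supported on some set of $n$ coordinates, with exactly $(K+2)(n+1)$ elements. The members of $\mathcal P_S$ with double zeros at all $\zeta_j$ form a space of dimension $t\ge2(n+1)$. By Lemma 3(b), the corresponding functionals $\lambda_q$ form a $t$-dimensional subspace $L\subset\Pi_N^*$.

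For fixed $S$ and $t$, this subspace depends semialgebraically on $x$, on $n$ columns of $V$, and on $\pi_j$ and $n$ coordinates of $\zeta_j$ for $2\le j\le K$. The number of parameters is

$$
(n+1)(d+K-1)<2(n+1)(D-1)\le t(D-1).
$$

Choose $\tilde h$ to satisfy Lemma 4 for each of these finitely many families. This choice does not depend on the layer or the stencil. Some nonzero $\lambda_q\in L$ then satisfies (5), so again $\operatorname{err}\gtrsim\varepsilon$. Lemma 2 applies. ∎

### A.9 Proof of Corollary 1

ReLU acts as the identity on $\mathbb X$, so the architecture represents every affine map there. The upper bounds therefore carry over.

A network with $H$ hidden units is affine on each of at most $2^H$ convex sets, determined by its activation patterns. Thus each cell in Proposition 1 has a convex subset, with at least $2^{-KH}$ of its volume, on which all active experts are affine. Use these subsets in Lemma 2. The remaining arguments involve only the values of (1) on a stencil inside such a subset, so they apply with $k=1$. ∎
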